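\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{The cost of cancelling network interference\\ of arbitrary size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In an experiment on a network, the effects that treated units have on their neighbors may be far larger than the direct effect under study. The usual protection is to experiment on an independent set, which can multiply the variance by the maximum degree $D$. We ask which structural assumptions remove this cost, and answer the question for all twelve models of Sussman and Airoldi. With $n$ units, exchangeable direct effects and unrestricted interference parameters, the minimax mean square error on the worst network is of order $D/n$ in ten of the models and $1/n$ in the smallest one. In the remaining model, each treated unit sends its own unknown additive effect to all of its neighbors. There the order is $(\log D)/n$: on every network, a suitable design and linear estimator cancel all $n$ interference parameters exactly, and on some undirected networks no design or estimator avoids the logarithm. We also obtain exactly unbiased estimators, with a sharp bound on their integrated variance under uncorrelated priors.\\
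{\bf Keywords}: causal inference, network interference, symmetrically sent effects, optimal design, integrated variance, restricted invertibility
\end{abstract}

\section{Introduction}

Many treatments spread by broadcast. A user who is given a new feature writes a post that all of her followers see, and a store that is given a promotion advertises it to a whole district. Some units are much more influential than others, and the experimenter may know neither which units these are nor how large their influence is.

An experimenter who wants the direct effect of treatment then faces two questions. (i) Can the interference be removed from the estimate entirely, whatever its size? (ii) How much precision must be given up to do so? The first has a familiar answer, which is to use only units with no treated neighbors. This can leave about $n/D$ of the $n$ units, where $D$ is the maximum degree, and only a handful when the network is dense.

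We show that the answer to the second question depends sharply on the kind of symmetry that the interference has. \citet{sa} distinguish effects that are symmetrically \emph{received} from effects that are symmetrically \emph{sent}. When all effects are additive, each symmetry leaves one interference parameter per unit, so the two models look equally rich. Yet under the first, independent sets cannot be improved upon in the worst case. Under the second, every network allows an effective sample size of order $n/\log D$, and this order is best possible.

Section~\ref{sec:back} reviews earlier work, and Section~\ref{sec:models} gives the models and the main theorem. In Section~\ref{sec:free} we study linear estimators that cancel the interference, and we give examples showing why our assumptions are needed. Section~\ref{sec:miv} adds the requirement of unbiasedness, and Section~\ref{sec:disc} describes what remains open. The longer proofs are in the appendices.

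\section{Background}\label{sec:back}

Inverse propensity weighting gives unbiased estimators under general forms of interference \citep{as}. \citet{sa} describe the linear unbiased estimators under several structural assumptions, and they propose choosing the one with minimum integrated variance; \citet{ks} study unbiased estimation in additive exposure models. \citet{sa} also raise the problem of optimizing the design together with the weights.

Unbiasedness removes interference only on average over the design. Error bounds for standard estimators of direct effects \citep{sah,lw}, and for designs that balance exposures \citep{jpv}, depend on the size or smoothness of the interference effects. To avoid this dependence one can use designs built on independent sets \citep{sa,ka18,cza}, or the conflict graph design \citep{kpdh}.

A minimax theory over both designs and estimators has appeared recently. Under arbitrary neighborhood interference, \citet{khs} show that the risk for the direct effect lies, up to constants, between the reciprocal of the independence number and $\lambda/n$, where $\lambda$ is the largest adjacency eigenvalue. Both bounds have order $D/n$ on a union of cliques of size $D+1$. \citet{ka26} treat general exposure mappings with bounded outcomes. An exposure mapping restricts each unit's outcomes separately, so it cannot express that different units receive the same effect from a common neighbor. \citet{bhm} optimize the design and estimator for the coefficients of a linear exposure model. To our knowledge, no earlier work determines the rate when every sender has its own unrestricted coefficient.

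Two tools come from elsewhere. Our upper bound uses the restricted invertibility theorem of \citet{bt}, in the form given by \citet{ss}. Our lower bound uses random neighborhoods at logarithmically many scales, an idea from the radio broadcast lower bound of \citet{ablp}. We have to make that idea work against real weights of either sign.

\subsection{Potential outcomes framework}

An allocation is a vector $z\in\{0,1\}^n$, and $Y(z)\in\R^n$ is the vector of potential outcomes. A design is a distribution on allocations. We draw one allocation from the design and observe $(z,Y(z))$.

The network is a known matrix $g\in\{0,1\}^{n\times n}$ with zero diagonal, where $g_{ji}=1$ means that $j$ can affect $i$. It may be directed. We write $g_j$ for row $j$, and $d_i^z=\sum_j g_{ji}z_j$ for the treated degree of $i$. Throughout, every out-degree is at most $D$, where $2\le D<n$. In-degrees are unrestricted.

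We use $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, $\circ$ for the entrywise product, $\preceq$ for the positive semidefinite order and $e_i$ for the coordinate vectors. The letters $c$ and $C$ denote positive absolute constants that may change from line to line, and $\asymp$ denotes equality up to such constants.

\section{Models and Estimands}\label{sec:models}

\subsection{Parameterizations}

The neighborhood interference assumption (NIA) says that $Y_i(z)$ depends only on $z_i$ and on those $z_j$ with $g_{ji}=1$. Write $\alpha_i=Y_i(0)$ for the baseline and $\beta_i=Y_i(e_i)-Y_i(0)$ for the direct effect. We call all other parameters \emph{interference parameters}.

\citet{sa} obtain twelve models, the largest being NIA, by combining four assumptions: additive main effects, additive interference effects, symmetric receipt and symmetric sending. We use their names, and we take the parametric forms in their Section~4 and Appendix~A as the definitions. Only four forms are needed here. Join two units whenever some unit has an edge to both, and let $k(i)$ be the component of $i$ in the resulting graph. Then
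\begin{align*}
\text{ANASIA:}\quad &Y_i(z)=\alpha_i+\beta_iz_i+\textstyle\sum_j\gamma_jg_{ji}z_j,\\
\text{SANAIA:}\quad &Y_i(z)=\alpha_i+\beta_iz_i+\gamma_id_i^z,\\
\text{SNASIA:}\quad &Y_i(z)=\alpha_i+\beta_iz_i+\gamma_{k(i)}d_i^z+\delta_{k(i)}z_id_i^z,\\
\text{SANASIA:}\quad &Y_i(z)=\alpha_i+\beta_iz_i+\gamma_{k(i)}d_i^z.
\end{align*}
(The factor $z_i$ in the SNASIA interaction is missing from their display.) ANASIA has one coefficient per sender, and SANAIA has one per receiver. Each of the ten models other than ANASIA and SANASIA contains SANAIA or SNASIA.

\subsection{Estimand and risk}

The estimand is the average direct effect $\bar\beta=n^{-1}\sum_i\beta_i$. Let $\Pi$ be the class of priors on the parameters such that
\[
\E\alpha_i^2\le1\ \text{ and }\ \E\beta_i^2\le1\ \text{ for all } i,
\qquad (\beta_1,\dots,\beta_n)\text{ is exchangeable.}
\]
Nothing is assumed about the interference parameters or about dependence between the groups of parameters. In particular, $\Pi$ contains every fixed schedule with baselines in $[-1,1]$ and a constant direct effect in $[-1,1]$. Example~\ref{ex:het} shows that some restriction such as exchangeability is necessary.

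For a model $M$, define
\[
\mathcal R_M(g)=\inf_{\text{design},\,\hat\beta}\ \sup_{\Pi}\ \E(\hat\beta-\bar\beta)^2 .
\]
The expectation is over the prior and the design, and $\hat\beta$ is any function of the data. Let $\mathcal R_M(n,D)$ be the maximum of $\mathcal R_M(g)$ over networks with $n$ units and out-degrees at most $D$.

\begin{theorem}\label{thm:main}
For all $2\le D<n$,
\[
\mathcal R_M(n,D)\asymp
\begin{cases}
1/n & \text{if $M$ is SANASIA},\\
(\log D)/n & \text{if $M$ is ANASIA},\\
D/n & \text{if $M$ is any of the other ten models}.
\end{cases}
\]
The same holds if the maximum is restricted to undirected networks.
\end{theorem}

\section{Spillover-Free Linear Estimation}\label{sec:free}

\begin{definition}
An allocation $z$ and a weight vector $w\in\R^n$ are \emph{spillover-free} if
\[
\ip{w}{Y(z)}=\ip w\alpha+\ip{w\circ z}\beta
\]
for all values of the parameters. They form a \emph{cancelling pair} if, in addition, $w\circ z$ is nonnegative and sums to one.
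\end{definition}

A random pair $(z,w)$ specifies a design together with the linear estimator $\ip w{Y(z)}$. We can always make the weights a function of $z$ by replacing $w$ with $\E[w\mid z]$. This preserves both properties in the definition and the mean of the estimator, and it does not increase the mean square error.

\subsection{ANASIA}

Under ANASIA, a pair is spillover-free exactly when
\begin{equation}\label{eq:free}
\ip{g_j}{w}=0\quad\text{for every treated unit } j.
\end{equation}
Treating half of the units leaves a large space of solutions. However, all of them might vanish on the treated units, or give those units very uneven weights. The next result shows that a good choice of allocations avoids both problems.

\begin{theorem}\label{thm:upper}
Under ANASIA, every network has a random cancelling pair with
\[
\E[ww^T]\preceq \frac{C\log D}{n^2}\,I .
\]
Consequently, for all fixed $\alpha,\beta,\gamma\in\R^n$,
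\[
\E\Big(\ip w{Y(z)}-\sum_iw_iz_i\beta_i\Big)^2\le \frac{C\log D}{n}\cdot\frac1n\sum_i\alpha_i^2 .
\]
\end{theorem}

This statement involves no prior. The estimator tracks a known convex combination of the direct effects, and its error does not contain $\gamma$.

The proof, in Appendix~\ref{app:upper}, separates two cases. In the first, Eq.~\eqref{eq:free} leaves many treated weights free to vary, and a projected Gaussian vector works. In the second, the constraints tie most of these weights to a subspace of small dimension. The tied weights may have very different scales, but since $g$ is an integer matrix, $O(\log D)$ scales account for most of them. We treat units of a single scale. On some networks, nothing better can be done.

\begin{theorem}\label{thm:lower}
For all $2\le D<n$ there is an undirected network with $n$ units and degrees at most $D$ such that, for every $w\in\R^n$,
\[
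\sum_{i:\ \ip{g_i}w=0}|w_i|\ \le\ C\sqrt{\frac{n}{\log D}}\ |w| .
\]
\end{theorem}

The construction is in Appendix~\ref{app:lower}.

\subsection{SANASIA}

Under SANASIA there is only one constraint for each component, and the logarithm disappears. The proof is in Appendix~\ref{app:sanasia}.

\begin{proposition}\label{prop:sanasia}
Under SANASIA, every network has a random cancelling pair with $\E[ww^T]\preceq Cn^{-2}I$.
\end{proposition}

\subsection{Optimality among all estimators}

To compare with biased and nonlinear estimators, we use the standard calculation for a Gaussian linear model with a diffuse prior on the nuisance parameters.

\begin{lemma}\label{lem:bayes}
Suppose that, for some matrices $H(z)$, the model $M$ contains the outcomes $Y(z)=\alpha+\theta z+H(z)\gamma$, with $\beta=\theta\one$, for all $\alpha,\theta,\gamma$. Let $P_z$ project onto the orthogonal complement of the columns of $H(z)$. Then
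\[
\mathcal R_M(g)\ge\big(1+\max_z|P_zz|^2\big)^{-1}.
\]
\end{lemma}

\begin{proof}
Take independent $\alpha\sim N(0,I)$, $\theta\sim N(0,1)$ and $\gamma\sim N(0,\kappa I)$. This prior is in $\Pi$. Under any design, the posterior variance of $\theta$ is
\[
\big(1+z^T(I+\kappa H(z)H(z)^T)^{-1}z\big)^{-1}.
\]
As $\kappa\to\infty$, this tends to $(1+|P_zz|^2)^{-1}$ for each of the finitely many allocations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For a prior in $\Pi$ and a fixed $x\in\R^n$ with average entry $\bar x$, exchangeability gives
\begin{equation}\label{eq:exch}
\E\ip{x}{\beta-\bar\beta\one}^2=\tfrac12\E(\beta_1-\beta_2)^2\,|x-\bar x\one|^2\le2|x|^2 .
\end{equation}
A cancelling pair has error $\ip w\alpha+\ip{w\circ z}{\beta-\bar\beta\one}$, so its risk is at most $6n\|\E[ww^T]\|$. Theorem~\ref{thm:upper} and Proposition~\ref{prop:sanasia} therefore give the upper bounds for ANASIA and SANASIA.

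For the SANASIA lower bound, use Lemma~\ref{lem:bayes} with $H=0$. For ANASIA, use the network of Theorem~\ref{thm:lower} and let $H(z)$ have columns $z_jg_j$. The vector $w=P_zz$ satisfies Eq.~\eqref{eq:free}, so
\[
|w|^2=\ip zw\le C\sqrt{n/\log D}\,|w|.
\]
Hence $|P_zz|^2\le Cn/\log D$ for every $z$, and the lemma applies.

For the other ten models, it suffices to prove the upper bound under NIA and the lower bound under SANAIA and SNASIA. Ignoring directions, the network has average degree at most $2D$. By Tur\'an's theorem it has an independent set $S$ of size $m\ge n/(2D+1)$. Treat the units of $S$ by independent fair coins, and treat no others. Then
\[
\frac2m\sum_{i\in S}(2z_i-1)Y_i(z)=\frac1m\sum_{i\in S}\beta_i+\frac2m\sum_{i\in S}(2z_i-1)(\alpha_i+\beta_i/2),
\]
which has risk at most $C/m$ by Eq.~\eqref{eq:exch}.

Finally, let the network consist of $\lceil n/(D+1)\rceil$ disjoint cliques of size at most $D+1$. If a clique has at least two treated units, the restriction of $z$ to that clique is a possible vector of interference effects, under both SANAIA and SNASIA. Thus $|P_zz|^2$ is at most the number of cliques, and Lemma~\ref{lem:bayes} gives the lower bound $cD/n$.
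\end{proof}

\subsection{Examples}

\begin{example}[Complete graph]
Treat $t$ units, where $0<t<n$. Give each of them weight $1/t$, and give each control weight $-(t-1)/(t(n-t))$. The weights sum to $1/t$, so Eq.~\eqref{eq:free} holds. Complete randomization with $t=\lfloor n/2\rfloor$ then has risk $O(1/n)$ under ANASIA. Under SANAIA, the risk on the same network is bounded away from zero for every design and estimator.\qed
\end{example}

\begin{example}[Arbitrary heterogeneity]\label{ex:het}
Split the units into four equal groups $V_1,\dots,V_4$. Join consecutive groups completely, and make $V_1$ and $V_4$ cliques. If $j_r\in V_r$ for each $r$, then
\[
g_{j_2}+g_{j_3}-g_{j_1}-g_{j_4}=e_{j_1}+e_{j_4}.
\]
Suppose that ANASIA holds with direct effect $\theta_r$ on $V_r$, and that $t_r$ units of $V_r$ are treated. If every $t_r$ is positive, the identity shows that moving $\theta$ in the direction $(t_4,0,0,t_1)$ can be offset by a change in $\gamma$. If $t_r=0$, moving $\theta_r$ has no effect on the data. So every allocation leaves a nonnegative unit direction $x$ unidentified.

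Now take $\theta\sim N(0,I_4)$ in the proof of Lemma~\ref{lem:bayes}. The limiting posterior variance of $\bar\beta$ is at least $\ip x\one^2/16\ge1/16$. Hence no procedure is consistent if exchangeability is dropped from $\Pi$.\qed
\end{example}

\begin{remark}[Weighted networks]
The proof of Theorem~\ref{thm:upper} uses only that $g$ has integer entries, zero diagonal and $|g_j|^2\le D$. It therefore covers known integer edge weights, including effects that travel along several edges, at a cost logarithmic in the weights. Some dependence on the weights is necessary. If $g_{ji}=2^i$ for $i\ne j$, then Eq.~\eqref{eq:free} forces $2^jw_j$ to be the same for all treated $j$. This gives $\ip zw\le2|w|$, and so the risk is at least $1/5$ by Lemma~\ref{lem:bayes}.\qed
\end{remark}

\section{Minimum Integrated Variance Estimation}\label{sec:miv}

The estimator of Theorem~\ref{thm:upper} need not be unbiased for $\bar\beta$. A spillover-free linear estimator is unbiased for all values of the parameters if and only if
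\begin{equation}\label{eq:unb}
\E[w]=0\qquad\text{and}\qquad\E[w\circ z]=\one/n .
\end{equation}
The second condition prevents us from discarding difficult units. We can meet it by mixing experiments on nested subsets of the units. As in \citet{sa}, the integrated variance is the variance under the design, averaged over a prior.

\begin{theorem}\label{thm:miv}
Suppose that ANASIA holds. For each of the following classes of priors, every network has a design and a spillover-free linear unbiased estimator that meet the stated bound throughout the class.
\begin{enumerate}
\item If $\E\alpha_i^2\le1$ and the $\beta_i$ are uncorrelated, with mean zero and variance at most one, the integrated variance is at most $C(\log D)/n$.
\item If the prior is in $\Pi$, the integrated variance is at most $C(\log D)(\log n)/n$.
\end{enumerate}
Part 1 is sharp. On the network of Theorem~\ref{thm:lower}, every design and linear unbiased estimator have integrated variance at least $c(\log D)/n$ for some prior in that class.
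\end{theorem}

The proof is in Appendix~\ref{app:miv}. For uncorrelated direct effects and unrestricted sender effects, part 1 gives the worst-case order of the joint optimization of design and weights.

\section{Discussion}\label{sec:disc}

We have determined the worst-case cost of protection against interference of arbitrary size in each of the twelve models. Symmetric receipt and additivity, even together, leave this cost where it is under NIA. Symmetric sending with additivity lowers it from $D$ to $\log D$, because an effect that reaches several units equally can be cancelled by weighting those units against each other. This requires that the network be known and that the symmetry be exact. A departure from the model enters the error through the weights, and our bounds do not control it.

Several questions remain. Our constants are very large, and the designs are obtained from a minimax theorem, so a practical construction would be valuable. Once an allocation and a covariance for the baselines are fixed, good weights can be computed by generalized least squares; the difficulty lies in choosing the allocations. We also do not know whether the extra factor $\log n$ in part 2 of Theorem~\ref{thm:miv} is necessary. Finally, when edges have several types, each sender has several coefficients, and our argument does not extend to that setting.

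\appendix

\section{Cancelling Pairs under ANASIA}\label{app:upper}

Fix a nonempty set $U$ of $u$ units. In this appendix, allocations and weights are supported on $U$, so we work in $\R^U$ and restrict each $g_j$ to $U$. For $w\in\R^U$, put
\[
T(w)=\{i\in U:\ip{g_i}w=0,\ w_i>0\},\qquad m(w)=\sum_{i\in T(w)}w_i .
\]
If $m(w)>0$, treating $T(w)$ and using the weights $w/m(w)$ gives a cancelling pair.

We use the following selection principle. If $X$ and $M$ are nonnegative random variables with finite means and $\E M>0$, then
\begin{equation}\label{eq:select}
\text{some realization has } M>0 \text{ and } X/M^2\le \E X/(\E M)^2 .
\end{equation}
Indeed, otherwise $\E X>\E M^2\cdot\E X/(\E M)^2\ge\E X$.

We also use the restricted invertibility theorem \citep{ss}. For a nonzero $u\times u$ matrix $A$ and $0<\theta<1$, it provides at least $\lfloor\theta^2\|A\|_F^2/\|A\|^2\rfloor$ columns of $A$ whose Gram matrix has least eigenvalue at least $(1-\theta)^2\|A\|_F^2/u$. Here $\|A\|_F$ is the Frobenius norm.

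\subsection{A single pair}

\begin{lemma}\label{lem:key}
Let $Q\succeq0$ satisfy $\tr Q\le2u$, let $a$ be a unit vector, and put
\[
\mathcal Q(w)=w^TQw+u^2\ip aw^2 .
\]
There is a cancelling pair with $\mathcal Q(w)\le K/u$, where $K=C\log D$.
\end{lemma}

The term involving $a$ is needed only for the unbiased estimators of Appendix~\ref{app:miv}.

\begin{proof}
Let $\epsilon=10^{-3}$. If $u<2\epsilon^{-4}$, the pair $z=w=e_i$ works, so assume that $u\ge2\epsilon^{-4}$. By Eq.~\eqref{eq:select}, it suffices to find a random $w$ with
\begin{equation}\label{eq:goal}
\E\mathcal Q(w)\big/(\E m(w))^2\le C(\log D)/u .
\end{equation}
For $S\subseteq U$, let $L_S$ be the span of $\{g_j:j\in S\}$.

\medskip\noindent\emph{Case 1: some $S$ has $\sum_{i\in S}\dist(e_i,L_S)^2\ge\epsilon^4u$.}
Let $P$ project onto $(L_S+\R a)^\perp$. Including $a$ subtracts a projection of rank at most one, so $\sum_{i\in S}P_{ii}\ge\epsilon^4u-1\ge\epsilon^4u/2$. Take $w\sim N(0,P)$. Then $\E\mathcal Q(w)\le2u$, and $\ip{g_i}w=0$ for $i\in S$. Hence
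\[
\E m(w)\ge\sum_{i\in S}\sqrt{P_{ii}/(2\pi)}\ge\epsilon^4u/6,
\]
and Eq.~\eqref{eq:goal} follows.

\medskip\noindent\emph{Case 2: there is no such $S$.} We proceed in four steps.

\medskip\noindent\emph{Step 1: most units are tied to one small subspace.}
Let $j_1,\dots,j_u$ be a uniformly random ordering of $U$. Put $k_0=\lceil\epsilon u\rceil$, and choose $k$ independently and uniformly from $\{k_0+1,\dots,2k_0\}$. Set $S=\{j_1,\dots,j_{k-1}\}$ and $i=j_k$. Given the set $S\cup\{i\}$, the unit $i$ is uniform in it. The assumption of this case therefore gives
\[
\E\dist(e_i,L_{S\cup\{i\}})^2\le\epsilon^4u/k_0\le\epsilon^3 .
\]
So with probability at least $0.9$,
\begin{equation}\label{eq:near}
\dist(e_i,L_S+\R g_i)^2\le10\epsilon^3 .
\end{equation}

Next consider the Gram--Schmidt lengths of $g_{j_1},\dots,g_{j_{2k_0}}$. Each is at most $\sqrt D$. The squared product of the nonzero lengths is the Gram determinant of linearly independent integer vectors, so it is at least one. If $b$ of the lengths lie in $(0,D^{-10})$, then $1\le D^{k_0-10b}$, and so $b\le k_0/10$. Thus with probability at least $0.9$,
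\begin{equation}\label{eq:gap}
\dist(g_i,L_S)\notin(0,D^{-10}).
\end{equation}

Given $S$, the unit $i$ is uniform outside $S$. We can therefore fix a set $S$, of size at most $3\epsilon u$, for which at least $0.79u$ units $i$ satisfy Eqs.~\eqref{eq:near} and \eqref{eq:gap}. Discard those with $\dist(e_i,L_S)^2<1/2$, of which there are at most $2\dim L_S\le6\epsilon u$. Also discard those with $a_i^2>10/u$, of which there are at most $u/10$. A set $R$ with $|R|\ge u/2$ remains.

For $i\in R$, write the projection of $e_i$ onto $L_S+\R g_i$ as $p_i+\lambda_ig_i$, with $p_i\in L_S$. Then
\begin{equation}\label{eq:v}
v_i:=e_i-\lambda_ig_i=p_i+\eta_i,\qquad|\eta_i|^2\le10\epsilon^3 .
\end{equation}
Since $\dist(e_i,L_S)^2\ge1/2$, we have $\lambda_i\ne0$ and $g_i\notin L_S$. The projection has norm at most one, so $|\lambda_i|\dist(g_i,L_S)\le1$, and Eq.~\eqref{eq:gap} gives $|\lambda_i|\le D^{10}$. Because $g_{ii}=0$, it follows that
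\begin{equation}\label{eq:vsize}
\ip{v_i}{e_i}=1,\qquad|v_i|\le D^{11}.
\end{equation}

\medskip\noindent\emph{Step 2: a space of corrections.}
Let $W$ be the space of vectors orthogonal to all of the following:
\begin{itemize}
\item $L_S$ and $a$;
\item the eigenvectors of $Q$ with eigenvalue above $2/\epsilon$;
\item the eigenvectors of $\sum_{i\in R}\eta_i\eta_i^T$ with eigenvalue above $10\epsilon^2$.
\end{itemize}
By the trace bounds, each of the last two families spans at most $\epsilon u$ dimensions. So $W$ has codimension at most $6\epsilon u$. For $y\in W$, Eq.~\eqref{eq:v} gives
\begin{equation}\label{eq:W}
\sum_{i\in R}\ip{v_i}y^2\le10\epsilon^2|y|^2,\qquad\mathcal Q(y)\le(2/\epsilon)|y|^2 .
\end{equation}

Let $P$ now project onto $W$. Let $A$ have columns $Pe_i$ for $i\in R$ and zero columns elsewhere. Then $\|A\|\le1$ and $\|A\|_F^2\ge|R|-6\epsilon u\ge u/4$. Restricted invertibility with $\theta=1/2$ gives $R'\subseteq R$ such that $|R'|\ge\lfloor u/16\rfloor$ and the principal submatrix $P_{R'R'}$ is at least $I/16$. The map $B=P_{UR'}P_{R'R'}^{-1}$ sends $\R^{R'}$ into $W$ and satisfies
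\begin{equation}\label{eq:B}
(Bf)_i=f_i\ \text{ for } i\in R',\qquad|Bf|\le4|f| .
\end{equation}

\medskip\noindent\emph{Step 3: choosing a scale.}
Let $\xi\sim N(0,\Omega)$, where $\Omega=I-(1-1/u)aa^T$. Then $\E\mathcal Q(\xi)\le3u$. Put $\sigma_i^2=v_i^T\Omega v_i$. By Eq.~\eqref{eq:vsize} and the Cauchy--Schwarz inequality,
\[
1\le\sigma_i^2(\Omega^{-1})_{ii}=\sigma_i^2\big(1+(u-1)a_i^2\big)\le11\sigma_i^2 .
\]
Hence $1/4\le\sigma_i\le D^{11}$. Partition $R'$ into the classes
\[
T_s=\{i\in R':2^{s-2}\le\sigma_i<2^{s-1}\},\qquad0\le s<s_0:=\lfloor11\log_2D\rfloor+3 .
\]
Since $\sum_s(2^{-s}+1/s_0)\le3$, some $s$ has $|T_s|\ge(2^{-s}+1/s_0)|R'|/3$. For this $s$, put $T=T_s$ and $\sigma=2^{s-2}$. Then
\begin{equation}\label{eq:scale}
\sigma|T|\ge cu,\qquad|T|\ge cu/\log D .
\end{equation}

\medskip\noindent\emph{Step 4: solving the constraints exactly.}
Regard $\R^T$ as a subspace of $\R^{R'}$, and define $N:\R^T\to\R^T$ by $(Nf)_i=\ip{v_i}{Bf}$. Eqs.~\eqref{eq:W} and \eqref{eq:B} give $\|N\|\le13\epsilon$. Set
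\[
h=\big(\ip{v_i}\xi-\xi_i\big)_{i\in T},\qquad f=(I-N)^{-1}h,\qquad w=\xi+Bf .
\]
For $i\in T$ we have
\[
w_i=\xi_i+f_i=\ip{v_i}\xi+(Nf)_i=\ip{v_i}w=w_i-\lambda_i\ip{g_i}w .
\]
Since $\lambda_i\ne0$, this shows that $\ip{g_i}w=0$ for every $i\in T$.

Each $h_i$ has mean zero and standard deviation at most $2\sigma+1\le6\sigma$. Also $|f|\le2|h|$, so $\E|f|^2\le144\sigma^2|T|$. Therefore
\[
\E m(w)\ge\sum_{i\in T}\E\max\{\ip{v_i}\xi,0\}-\sqrt{|T|}\,\E|Nf|
\ge\Big(\frac1{\sqrt{2\pi}}-156\epsilon\Big)\sigma|T|\ge\frac{\sigma|T|}5 .
\]
By Eqs.~\eqref{eq:W} and \eqref{eq:B},
\[
\E\mathcal Q(w)\le2\E\mathcal Q(\xi)+2\E\mathcal Q(Bf)\le6u+C\sigma^2|T| .
\]
The ratio in Eq.~\eqref{eq:goal} is thus at most $Cu/(\sigma|T|)^2+C/|T|$, and Eq.~\eqref{eq:scale} completes the proof.
\end{proof}

\subsection{A design}

\begin{lemma}\label{lem:design}
There is a random cancelling pair supported on $U$, taking finitely many values, with
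\[
\E[ww^T]\preceq2Ku^{-2}I,\qquad|\E w|^2\le4Ku^{-3}.
\]
\end{lemma}

\begin{proof}
The cancelling pairs with $|w|^2\le K/u$ form a compact set. Let $\mathcal K$ be the convex hull of the corresponding points $(ww^T,w)$; it is also compact. Take any $\Sigma\succeq0$ with trace $u$ and any $b$ with $|b|\le1$. Apply Lemma~\ref{lem:key} with $Q=I+\Sigma$ and with $a$ parallel to $b$. It gives a point $(X,x)\in\mathcal K$ with
\[
\tr(\Sigma X)+\sqrt{Ku}\,\ip bx\le2K/u .
\]
The left side is bilinear in $(X,x)$ and $(\Sigma,b)$. By the minimax theorem, one point of $\mathcal K$ satisfies the inequality for all $(\Sigma,b)$. For that point, $u\|X\|+\sqrt{Ku}\,|x|\le2K/u$, which gives both bounds.
\end{proof}

Theorem~\ref{thm:upper} is the case in which $U$ contains all $n$ units.

\section{Cancelling Pairs under SANASIA}\label{app:sanasia}

\begin{proof}[Proof of Proposition~\ref{prop:sanasia}]
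Each $g_j$ is supported in one of the components defined in Section~\ref{sec:models}. Let $J_k$ be the set of senders whose row is supported in component $k$, assigning zero rows arbitrarily. A pair is spillover-free if $\sum_{j\in J_k}z_j\ip{g_j}w=0$ for every $k$.

Let $y$ and $\xi$ be independent standard Gaussian vectors in $\R^n$, and put
\[
S=\big\{j:\ y_j-|\xi_j|\ge1,\ \ 0\le\ip{g_j}y\le-\ip{g_j}\xi\big\}.
\]
Since $g_{jj}=0$, the two conditions on $j$ are independent. The second has probability at least $1/8$, so $\E|S|\ge cn$.

The function $t\mapsto\sum_{j\in S\cap J_k}\ip{g_j}{y+t\xi}$ is nonnegative at $0$ and nonpositive at $1$. Let $t_k$ be its least zero in $[0,1]$. Draw independent fair signs $s_k$, and let $\xi^{(k)}$ be the restriction of $\xi$ to component $k$. Treat the union of the sets $S\cap J_k$ with $s_k=1$, and use the weights
\[
w=y+\sum_ks_kt_k\xi^{(k)} .
\]
This pair is spillover-free. Every treated unit has weight at least one, so $\E\ip zw\ge cn$. For any $Q\succeq0$, averaging over the signs gives
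\[
\E[w^TQw]\le\E[y^TQy]+\sum_k\E[\xi^{(k)T}Q\xi^{(k)}]=2\tr Q .
\]
By Eq.~\eqref{eq:select}, whenever $\tr Q\le2n$ there is a cancelling pair with $w^TQw\le C/n$. The minimax argument of Lemma~\ref{lem:design}, with $b=0$, finishes the proof.
\end{proof}

\section{Networks That Require the Logarithm}\label{app:lower}

We construct a network for which $g+I$ has low rank. The equation $\ip{g_i}w=0$ then makes $w_i$ a linear function of relatively few variables. We arrange that only a fraction $O(1/\log D)$ of these functions can have a given order of magnitude.

\subsection{The construction}

Define a graph on seven \emph{roles} $0,1,\dots,6$. It consists of the triangles $\{1,2,3\}$ and $\{4,5,6\}$, edges from $0$ to each of $1,2,3,4$, and a loop at $0$. Let $G$ be its adjacency matrix, so that $G_{00}=1$ and the other diagonal entries vanish. One checks that the rows of $G$ satisfy
\begin{equation}\label{eq:roles}
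2G_0=G_1+G_2+G_3-G_4+G_5+G_6 .
\end{equation}

Let $q$ be a large prime, and put $k=\lfloor q^{1/3}\rfloor$ and $L=\lfloor\log_2k\rfloor$. The \emph{sites} are the points of $\{1,\dots,k\}\times\mathbb F_q$. The units are the $q^2$ lines $\{(x,ax+b):1\le x\le k\}$, with $a,b\in\mathbb F_q$. Two units share at most one site.

Independently of the others, each unit does the following.
\begin{enumerate}
\item It draws a density $\rho$ uniformly from $\{2^{-1},\dots,2^{-L}\}$.
\item It takes role $0$ at one of its $k$ sites, chosen uniformly.
\item At each of its other sites, independently, it takes a uniform role from $\{1,\dots,6\}$ with probability $\rho$, and no role otherwise.
\end{enumerate}
Write $r_i(v)$ for the role of unit $i$ at site $v$. Join two distinct units if they have roles at a common site and the corresponding entry of $G$ is one. This defines an undirected network $g$.

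Let $\Phi$ be the space of arrays $\phi=(\phi_v(r))$, indexed by sites and roles, that satisfy the linear relation of Eq.~\eqref{eq:roles} at every site. For $\phi\in\Phi$, put
\[
F_i(\phi)=\sum_v\phi_v(r_i(v)),
\]
where the sum is over the sites at which $i$ has a role. Given weights $w$, define $\phi^w_v(r)=\sum_jG_{r,r_j(v)}w_j$, summing over the units with a role at $v$. Then $\phi^w\in\Phi$. Each unit takes role $0$ exactly once, so
\begin{equation}\label{eq:F}
F_i(\phi^w)=\ip{g_i}w+w_i .
\end{equation}

\subsection{Anticoncentration}

We use the following inequality of \citet{es}. If the $X_v$ are independent and $X'_v$ is an independent copy of $X_v$, then
\begin{equation}\label{eq:esseen}
\sup_x\Pr\Big[x\le\sum_vX_v\le x+1\Big]\le C\Big(\sum_v\E\min\{(X_v-X'_v)^2,1\}\Big)^{-1/2}.
\end{equation}

\begin{lemma}\label{lem:anti}
There is an absolute constant $C_1$ such that $\Pr[1\le F_i(\phi)\le2]\le C_1/L$ for every fixed $\phi\in\Phi$ and every unit $i$.
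\end{lemma}

\begin{proof}
For the $k$ sites $v$ of unit $i$, put
\[
A_v=\max_{1\le r\le6}|\phi_v(r)|,\qquad s=\sum_v\min\{A_v^2,1\}.
\]
Eq.~\eqref{eq:roles} gives $|\phi_v(0)|\le3A_v$.

Condition on $\rho$. Let the $X_v$ be independent, equal to $\phi_v(r)$ with probability $\rho/6$ for each $r\in\{1,\dots,6\}$ and to zero otherwise. Let $J$ be an independent uniform site of $i$. Then $F_i(\phi)$ has the distribution of
\[
F=\phi_J(0)+\sum_{v\ne J}X_v .
\]
It suffices to show that the probabilities $p_\rho=\Pr[1\le F\le2]$ have a bounded sum over the $L$ densities.

Suppose first that $\rho s\ge1$, so that $s\ge2$. Since $\rho\le1/2$,
\[
\E\min\{(X_v-X_v')^2,1\}\ge(\rho/6)\min\{A_v^2,1\}.
\]
The sum of the right side over $v\ne J$ is at least $\rho(s-1)/6\ge\rho s/12$. Applying Eq.~\eqref{eq:esseen} given $J$ yields $p_\rho\le C(\rho s)^{-1/2}$.

Suppose next that $\rho s<1$. The sum of the $X_v$ with $A_v\le1$ has mean $\rho\mu$, where $\mu$ does not depend on $\rho$, and it has variance at most $\rho s$. It differs from $\rho\mu$ by more than $1/4$ with probability at most $16\rho s$. The probability that any other $X_v$ is nonzero is at most $\rho s$. Finally, $|F-\sum_vX_v|\le4A_J$, and
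\[
\Pr[4A_J>1/4]\le256s/k\le256\rho s .
\]
Hence $\Pr[|F-\rho\mu|>1/2]\le273\rho s$. So $p_\rho\le273\rho s$ unless $1/2\le\rho\mu\le5/2$, which happens for at most three densities.

Each of the two bounds sums geometrically over its range of $\rho$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Over all units and all outcomes of the construction, at most $q^28^k$ linear functions $F$ on $\Phi$ can occur. A family of $b$ affine functions on $\R^d$ has at most $(2b+1)^d$ sign patterns. Since $\dim\Phi\le7kq$, the possible functions $F-1$ and $F-2$ have
\[
\exp\big(O(kq(k+\log q))\big)=\exp\big(O(q^{5/3})\big)
\]
sign patterns. Fix one representative $\phi$ for each pattern.

For a fixed $\phi$, the events $1\le F_i(\phi)\le2$ are independent across units. By Lemma~\ref{lem:anti} and the Chernoff bound, more than $6C_1q^2/L$ of them occur with probability at most $2^{-6C_1q^2/L}$. For large $q$, a union bound over the representatives gives a network on which at most $6C_1q^2/L$ of them occur for every $\phi\in\Phi$.

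Now let $D$ be large, and choose a prime $q$ between $D^{1/4}/2$ and $D^{1/4}$. Take $\lfloor n/q^2\rfloor$ disjoint copies of this network. Leave the remaining units isolated; there are fewer than $\sqrt D$ of them. All degrees are at most $D$. Applying Eq.~\eqref{eq:F} to $w/t$ in each copy, we find that for all $w$ and all $t\ne0$,
\[
\big|\{i:\ip{g_i}w=0,\ 1\le w_i/t\le2\}\big|\le n_*:=Cn/\log D .
\]
For bounded $D$, the same inequality holds trivially on the empty network.

Let $w\ne0$, put $\tau=|w|/\sqrt{n_*}$, and consider the units with $\ip{g_i}w=0$. Those with $|w_i|>\tau$ contribute at most $|w|^2/\tau$ to $\sum|w_i|$. The others contribute at most $\sum_{l\ge0}2n_*\tau2^{-l}$. The total is at most $5\sqrt{n_*}\,|w|$.
\end{proof}

\section{Unbiased Estimators under ANASIA}\label{app:miv}

\begin{proof}[Proof of Theorem~\ref{thm:miv}]
\emph{Removing the baselines.} For a set $U$ of size $u$, take the random pair $(z',w')$ of Lemma~\ref{lem:design}. Define
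\[
(z,w)=\begin{cases}\big(z',(1+1/u)w'\big)&\text{with probability }u/(u+1),\\
\big(0,-(u+1)\E w'\big)&\text{with probability }1/(u+1).\end{cases}
\]
We call this the experiment on $U$. It is spillover-free, and $\E[w\circ z]$ is a probability vector supported on $U$. Direct calculation gives
\begin{equation}\label{eq:block}
\E w=0,\qquad\E[ww^T]\preceq12Ku^{-2}I_U,\qquad\E(\ip zw-1)^2=1/u,
\end{equation}
where $I_U$ is the coordinate projection onto $U$. Under either class of priors, $\E\ip w\alpha^2$ and $\E|w|^2$ are therefore at most $12K/u$.

\medskip\noindent\emph{Giving every unit equal weight.} Start from $r_1=\one/n$. While $r_t\ne0$, let $U_t$ be its support, let $u_t=|U_t|$, and let $\omega_t=\E[w\circ z]$ for the experiment on $U_t$. Let $\mu_t>0$ be the largest number for which $r_{t+1}=r_t-\mu_t\omega_t$ is nonnegative. The supports decrease strictly, so the process stops with $\sum_t\mu_t\omega_t=\one/n$.

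The remaining mass $M_t=\sum_{s\ge t}\mu_s=\ip{r_t}\one$ satisfies $M_1=1$ and $M_t\le u_t/n$. Comparing sums with integrals over the intervals $[M_{t+1},M_t]$ gives
\begin{equation}\label{eq:sums}
\sum_t\frac{\mu_t}{\sqrt{u_t}}\le\int_0^1\frac{dx}{\sqrt{nx}}=\frac2{\sqrt n},\qquad
\sum_t\frac{\mu_t}{u_t}\le\int_0^1\frac{dx}{\max\{1,nx\}}=\frac{1+\log n}n .
\end{equation}
Choose $t$ with probability $\pi_t>0$, run the experiment on $U_t$, and multiply its weights by $\mu_t/\pi_t$. The resulting estimator is spillover-free and satisfies Eq.~\eqref{eq:unb}.

\medskip\noindent\emph{Part 1.} Take $\pi_t$ proportional to $\mu_t/\sqrt{u_t}$. Under these priors $\E\ip{w\circ z}\beta^2\le\E|w|^2$, so the estimator from the experiment on $U_t$ has second moment at most $48K/u_t$. By Eq.~\eqref{eq:sums}, the integrated variance is at most
\[
48K\sum_t\frac{\mu_t^2}{\pi_tu_t}=48K\Big(\sum_t\frac{\mu_t}{\sqrt{u_t}}\Big)^2\le\frac{192K}n .
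\]

\medskip\noindent\emph{Part 2.} Take $\pi_t=\mu_t$. The error is
\[
\ip w\alpha+\ip{w\circ z}{\beta-\bar\beta\one}+(\ip zw-1)\bar\beta .
\]
By Eqs.~\eqref{eq:exch} and \eqref{eq:block}, its second moment given $t$ is at most $3(36K+1)/u_t$. The second bound in Eq.~\eqref{eq:sums} gives the result.

\medskip\noindent\emph{Sharpness.} In a linear unbiased estimator, the coefficient $z_j\ip{g_j}w$ of $\gamma_j$ has mean zero. Unless it vanishes almost surely, the variance is unbounded as $\gamma_j$ grows. So we may assume that the estimator is spillover-free. On the network of Theorem~\ref{thm:lower}, Eq.~\eqref{eq:unb} then gives
\[
1=\E\ip zw\le C\sqrt{n/\log D}\ \E|w| .
\]
Under the prior with $\alpha\sim N(0,I)$ and $\beta=0$, the integrated variance is $\E|w|^2\ge c(\log D)/n$.
\end{proof}

\end{document}
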